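# Continuity of Minima: A Short Proof of the Local Optimum Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note derives the local optimum theorem of Feinberg and Kasyanov [5, Theorem 7] from one covering lemma for level sets. As stated there, the theorem needs a correction: the conclusions drawn from upper semi-continuity of the solution multifunction can fail if nearby problems have no solutions. The version proved here has the same hypotheses, contains the other assertions unchanged, and determines exactly when those conclusions hold.

## 1 Introduction and Main Results

Let $\mathbb X$ and $\mathbb Y$ be topological spaces; no separation axiom is needed. Each parameter $z\in\mathbb X$ has a nonempty feasible set $\Phi(z)\subseteq\mathbb Y$. A function $u$ with values in $\overline{\mathbb R}=[-\infty,+\infty]$ is given on the graph $\mathrm{Gr}_{\mathbb X}(\Phi)$, where $\mathrm{Gr}_Z(\Phi):=\{(z,y):z\in Z,\ y\in\Phi(z)\}$. Semi-continuity of a function on a graph refers to the topology inherited from $\mathbb X\times\mathbb Y$. The *value function*, the *level sets*, and the *solution multifunction* are

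$$
v(z):=\inf_{y\in\Phi(z)}u(z,y),\qquad
\mathcal D(z,t):=\{y\in\Phi(z):u(z,y)\le t\},\qquad
\Phi^*(z):=\mathcal D(z,v(z)),
$$

where $t\in\overline{\mathbb R}$. Put $\mathrm{Dom}\,\Phi^*:=\{z:\Phi^*(z)\neq\emptyset\}$. A point $x\in\mathbb X$ is fixed throughout. The words "for $z$ near $x$" mean "for all $z$ in some neighborhood of $x$, including $z=x$".

**Definition 1** (Feinberg and Kasyanov [5, Definition 2]). The function $u$ is *$\mathbb{KN}$-inf-compact on* $\mathrm{Gr}_{\{x\}}(\Phi)$ when it has two properties:

- (K1) it is lower semi-continuous at $(x,y)$ for every $y\in\Phi(x)$;
- (K2) for every net $(x_i,y_i)$ in $\mathrm{Gr}_{\mathbb X}(\Phi)$ with $x_i\to x$ and $\sup_i u(x_i,y_i)<+\infty$, some subnet of $(y_i)$ converges to a point of $\Phi(x)$.

The local optimum theorem asks this only of a truncated problem. Given a real $\lambda>v(x)$, let $\hat z:=z$ if $\mathcal D(z,\lambda)\ne\emptyset$, and $\hat z:=x$ otherwise. The truncation introduced in [5] is

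$$
\Phi_{\lambda,x}(z):=\mathcal D(\hat z,\lambda),\qquad u_{\lambda,x}(z,y):=u(\hat z,y)\quad\text{for } y\in\Phi_{\lambda,x}(z).
$$

The hypotheses of [5, Theorem 7] are:

- **(A1)** $\lambda$ is real, $v(x)<\lambda$, and $u_{\lambda,x}$ is $\mathbb{KN}$-inf-compact on $\mathrm{Gr}_{\{x\}}(\Phi_{\lambda,x})$;
- **(A2)** $u$ is upper semi-continuous at $(x,y)$ for every $y\in\Phi^*(x)$.

Its conclusion concerns two conditions:

- **(i)** for every open $O\supseteq\Phi^*(x)$, one has $\Phi(z)\cap O\ne\emptyset$ for $z$ near $x$;
- **(ii)** $\Phi^*$ is upper semi-continuous at $x$, that is, for every open $O\supseteq\Phi^*(x)$, one has $\Phi^*(z)\subseteq O$ for $z$ near $x$.

It asserts that (i) and (ii) are equivalent and that either makes $v$ continuous at $x$. It was designed to unite two extensions of Berge's maximum theorem [1, p. 116]: the noncompact version of Feinberg, Kasyanov and Voorneveld [7, Theorem 1.4], and the local version of Bonnans and Shapiro [2, Proposition 4.4], from which condition (i) comes.

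This assertion cannot be proved literally as stated. In Example 1 below, (A1), (A2), and (ii) hold, but (i) fails and $v$ is discontinuous at $x$. The argument in [5] passes from $\Phi^*(z)\subseteq O$ to $\Phi(z)\cap O\neq\emptyset$, and so tacitly assumes that $\Phi^*(z)\ne\emptyset$ for $z$ near $x$. The following theorem contains the full statement under that assumption, and also describes what happens without it.

**Theorem 1** (Local optimum theorem; cf. [5, Theorem 7]). *Under (A1) and (A2):*

- *(a) $\Phi^*(x)$ is nonempty and compact, and $v$ is lower semi-continuous at $x$;*
- *(b) condition (i) holds if and only if $v$ is continuous at $x$;*
- *(c) condition (ii) holds if and only if the restriction of $v$ to $\mathrm{Dom}\,\Phi^*$ is continuous at $x$.*

*In particular, (i) implies both (ii) and continuity of $v$ at $x$. If $\Phi^*(z)\neq\emptyset$ for $z$ near $x$, then these three properties are equivalent.*

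The only earlier proof in this generality that I know is the one in [5]. It has five ingredients:

1. a finite intersection argument for existence and compactness of solutions, taken from [7, Theorem 3.1];
2. a subnet argument for lower semi-continuity of $v$ [5, Theorem 3];
3. a finite covering by rectangles for upper semi-continuity of $v$ [5, Theorem 4(ii)];
4. a second net argument for upper semi-continuity of $\Phi^*$ [5, Theorem 5];
5. a transfer of conclusions from the truncated problem to the original one [5, Corollary 1 and proof of Theorem 7].

The proof below replaces these with one compactness argument, Lemma 1. Each assertion of Theorem 1 follows by choosing an open cover in that lemma. The values and solutions of the truncated problem never appear, the case $v(x)=-\infty$ needs no separate treatment, and no result from the references is used.

The ideas behind the lemma have precedents. Passing from cluster points to open covers is standard in the theory of compactoid filters; see Dolecki, Greco and Lechicki [4] and Cascales and Oncina [3]. The closest statement is [7, Theorem 2.5(i)], the net characterization of upper semi-continuous compact-valued mappings, which is applied there to level sets at a fixed level. Letting the level decrease to the optimal value while the parameter moves is the idea of extended well-posedness; see Zolezzi [9]. The cover in Step 3 below comes from the usual proof of the tube lemma, as in [5, Theorem 4(ii)]. For other characterizations of continuity of optima, see Tian and Zhou [8] and Feinberg, Kasyanov and Kraemer [6]. The contribution of this note is the reduction of the whole theorem to one lemma, together with the corrected statement.

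## 2 A Local Property of $\mathbb{KN}$-inf-compact Functions

A *directed open cover* of a set $A\subseteq\mathbb Y$ is a nonempty family of open subsets of $\mathbb Y$ that covers $A$ and contains the union of any two of its members. For instance, $\{\emptyset\}$ is a directed open cover of the empty set.

**Lemma 1.** *Let (A1) hold, let $-\infty\le t<\lambda$, and let $\mathcal G$ be a directed open cover of $\mathcal D(x,t)$. Then there are $G\in\mathcal G$ and a real $s>t$ such that*

$$
\mathcal D(z,s)\subseteq G\quad\text{for } z \text{ near } x.
$$

*In particular, $\mathcal D(x,t)\subseteq G$.*

*Proof.* Consider the triples $i=(U,s,G)$, where $U$ is a neighborhood of $x$, $s\in(t,\lambda]$, and $G\in\mathcal G$. Direct them by shrinking $U$, decreasing $s$, and enlarging $G$. If the lemma fails, then for each triple we can choose

$$
x_i\in U,\qquad y_i\in\mathcal D(x_i,s)\setminus G.
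$$

Then $x_i\to x$, $\limsup_i u(x_i,y_i)\le t$, and $(y_i)$ is eventually outside each member of $\mathcal G$.

Since $y_i\in\mathcal D(x_i,\lambda)$, we have $\hat x_i=x_i$. Hence $y_i\in\Phi_{\lambda,x}(x_i)$ and $u_{\lambda,x}(x_i,y_i)=u(x_i,y_i)\le\lambda$. By (A1), a subnet $(y_j)$ converges to some $y\in\Phi_{\lambda,x}(x)\subseteq\Phi(x)$, and

$$
u(x,y)=u_{\lambda,x}(x,y)\le\liminf_j u(x_j,y_j)\le t.
$$

Thus $y\in\mathcal D(x,t)$, so $y$ lies in a member of $\mathcal G$. That member is open, so $(y_j)$ is eventually inside it, a contradiction. $\square$

**Remark 1.** Suppose that $u$ itself is $\mathbb{KN}$-inf-compact on $\mathrm{Gr}_{\{x\}}(\Phi)$ and $v(x)<+\infty$. Then the same proof works for any real $\lambda>v(x)$, with Definition 1 applied directly to $u$. So Theorem 1 also holds under the hypotheses of the untruncated local optimum theorem [5, Theorem 6].

## 3 Proof of the Main Result

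*Proof of Theorem 1.*

**Step 1: statement (a).** Let $t\le v(x)$ and $\mathcal D(x,t)=\emptyset$. Lemma 1 with the cover $\{\emptyset\}$ gives $s>t$ such that, for $z$ near $x$, the set $\mathcal D(z,s)$ is empty and therefore

$$
v(z)\ge s>t. \tag{1}
$$

This applies to every $t<v(x)$, so $v$ is lower semi-continuous at $x$. For $t=v(x)$, inequality (1) is false at $z=x$. Hence $\Phi^*(x)=\mathcal D(x,v(x))$ is nonempty.

From now on Lemma 1 is used with $t=v(x)$. Applied to the finite unions of members of any open cover of $\Phi^*(x)$, it shows that $\Phi^*(x)$ is compact.

**Step 2: the "if" parts of (b) and (c).** Let $O\supseteq\Phi^*(x)$ be open. Lemma 1 with the cover $\{O\}$ gives $s>v(x)$ such that $\mathcal D(z,s)\subseteq O$ for $z$ near $x$. When $v(z)<s$, the set $\mathcal D(z,s)$ is nonempty and contains $\Phi^*(z)$. Thus, for $z$ near $x$,

$$
v(z)<s\quad\Longrightarrow\quad \Phi(z)\cap O\neq\emptyset\ \text{ and }\ \Phi^*(z)\subseteq O. \tag{2}
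$$

If $v$ is continuous at $x$, the premise of (2) holds for $z$ near $x$, which gives (i). If the restriction of $v$ to $\mathrm{Dom}\,\Phi^*$ is continuous at $x$, the premise holds for $z\in\mathrm{Dom}\,\Phi^*$ near $x$. This gives (ii), because $\Phi^*(z)=\emptyset\subseteq O$ for $z\notin\mathrm{Dom}\,\Phi^*$.

**Step 3: the "only if" parts of (b) and (c).** Fix a real $r>v(x)$. Let $\mathcal G$ consist of all open sets $G\subseteq\mathbb Y$ such that

$$
\Phi(z)\cap G\subseteq\mathcal D(z,r)\quad\text{for } z\text{ near }x,
$$

where the neighborhood of $x$ may depend on $G$. The union of two members is a member, as one sees by intersecting their neighborhoods. Each $y\in\Phi^*(x)$ lies in a member, by (A2) and $u(x,y)<r$. Lemma 1 therefore gives $G\in\mathcal G$ with $\Phi^*(x)\subseteq G$. For $z$ near $x$,

$$
\Phi(z)\cap G\ne\emptyset\quad\Longrightarrow\quad v(z)\le r. \tag{3}
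$$

Under (i), the premise of (3) holds for $z$ near $x$. Under (ii), it holds for $z\in\mathrm{Dom}\,\Phi^*$ near $x$, since then $\emptyset\ne\Phi^*(z)\subseteq\Phi(z)\cap G$. As $r>v(x)$ is arbitrary, (i) makes $v$ upper semi-continuous at $x$, and (ii) does the same for its restriction to $\mathrm{Dom}\,\Phi^*$. Lower semi-continuity was proved in Step 1. $\square$

## 4 Examples and Counterexamples

In both examples $\mathbb X=[0,1]$, $\mathbb Y=\mathbb R$, $x=0$, and $u(z,y)=y$, so (A2) holds. The first shows that, under (A1) and (A2), condition (ii) implies neither (i) nor continuity of $v$.

**Example 1.** Let $\Phi(0)=\{0\}$ and $\Phi(z)=(1/z,+\infty)$ for $z>0$, and take $\lambda=1$. For $z>0$ the set $\mathcal D(z,1)$ is empty. Hence $\Phi_{1,0}\equiv\{0\}$ and $u_{1,0}\equiv0$, so (A1) holds. Since $\Phi^*(0)=\{0\}$ and $\Phi^*(z)=\emptyset$ for $z>0$, condition (ii) holds. However, (i) fails for $O=(-1,1)$, and $v(0)=0$ while $v(z)=1/z$ for $z>0$.

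The function $u$ itself is also $\mathbb{KN}$-inf-compact on $\mathrm{Gr}_{\{0\}}(\Phi)$, because every net as in (K2) eventually equals $(0,0)$. So [5, Theorem 6] needs the same correction. $\square$

One might try to restore the equivalence by making nonempty values near $x$ part of the definition of upper semi-continuity. The second example shows that (i) would then no longer imply (ii).

**Example 2.** Let $\Phi(0)=[0,+\infty)$ and $\Phi(z)=(z,+\infty)$ for $z>0$, and take $\lambda=2$. Every set $\Phi_{2,0}(z)$ lies in the compact set $\Phi_{2,0}(0)=[0,2]$, and $u_{2,0}(z,y)=y$ is continuous, so (A1) holds. Each neighborhood of $\Phi^*(0)=\{0\}$ meets $\Phi(z)$ for small $z$, so (i) holds. Nevertheless, $\Phi^*(z)=\emptyset$ for every $z>0$. $\square$
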